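\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\mcx}{\mathcal X}
\newcommand{\mcd}{\mathcal D}
\newcommand{\mcu}{\mathcal U}
\newcommand{\mcc}{\mathcal C}
\newcommand{\mE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{Online Robust Reinforcement Learning Can Require a Model:\\ A Tight Memory--Sample Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

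\begin{document}
\maketitle

\begin{abstract}
Model-free robust reinforcement learning (RL) aims to learn a robust policy from one trajectory while storing only a Q-table. For contamination and total variation uncertainty sets, this restriction does not change how the sample complexity depends on the number of states $S$, the number of actions $A$ and the accuracy $\epsilon$. We prove that it does for the Euclidean ball and for every other $\ell_p$ ball with $1<p<\infty$. For a fixed discount factor, a radius of order $S^{1/p-1}$ and small $\epsilon$, the optimal trajectory length with $M$ bits of memory is
\[
\tilde\Theta\left(\frac{SA}{\epsilon^2}\max\left\{1,\frac{S^2A}{M}\right\}\right).
\]
Up to logarithmic factors, the optimal rate therefore requires as much memory as the transition kernel, and a learner with the memory of a Q-table needs $S$ times more samples. The lower bound holds for all algorithms and uses no computational assumption. It also covers interval uncertainty sets and robust policy evaluation with two linear features. The proof rests on a new bound on the Fisher information that a bounded memory can accumulate from a data stream.
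\end{abstract}

\section{Introduction}

A robust Markov decision process (MDP) evaluates a policy under the worst transition kernel in an uncertainty set \citep{iyengar,nilim}. When the center of this set is unknown, there are two ways to learn. A model-based method estimates the center, which has $S^2A$ entries, and then plans. A model-free method updates the $SA$ entries of a Q-table as samples arrive. Without robustness, the two approaches have the same sample complexity in $S$, $A$ and $\epsilon$, up to logarithmic factors \citep{kearns,li2020}.

Robustness makes the model-free approach harder, because the worst case over the uncertainty set is in general a nonlinear function of the unknown center. For ellipsoidal and box-shaped sets, \citet{roy} obtained a model-free algorithm by dropping the constraint that the perturbed probabilities be nonnegative, which changes the problem. \citet{wangzou} avoided this relaxation by working with the $R$-contamination set. Their robust Q-learning runs on a single trajectory with the memory and the convergence rate of vanilla Q-learning, and they asked about other uncertainty sets. Model-free algorithms have since been designed one set at a time. \citet{jiaoli} recently treated total variation, and left minimax optimality and more general sets open.

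The question behind this line of work is whether robust RL can always do without the model at little statistical cost. We show that it cannot, and we determine the cost for norm balls. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove a memory--sample lower bound for convex uncertainty sets that treat the states symmetrically (Theorem~\ref{thm:lower}). For $\ell_p$ balls with $1<p\le\infty$ and radius of order $S^{1/p-1}$, a learner with $\tO(SA)$ bits needs $\tilde\Omega(S^2A/\epsilon^2)$ samples. Vanilla Q-learning needs $\tO(SA/\epsilon^2)$ on the same trajectories. Hence the relaxation of \citet{roy} cannot be removed for free.
\item For $1<p<\infty$ we give an algorithm that matches the lower bound at every memory size from a Q-table to a full model, when $\epsilon$ is of order $1/S$ or smaller (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}). To our knowledge, this is the first tabular RL problem in which a stored model is proved to be polynomially more sample efficient than every method with the memory of a Q-table.
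\item We show that function approximation does not remove the obstacle. Even when the robust value function is exactly linear in two known features, a learner with polylogarithmic memory needs $\tilde\Omega(S^2/\epsilon^2)$ samples (Theorem~\ref{thm:fa}).
\item We bound the Fisher information of a bounded memory in the presence of a high-dimensional nuisance parameter (Theorem~\ref{thm:fisher}). This is our main technical tool. It also gives a nearly tight lower bound for entropy estimation in small space (Corollary~\ref{cor:entropy}).
\end{itemize}

\subsection{Related Work}

\textbf{Model-Based Robust RL.} Interval uncertainty sets go back to \citet{satia} and \citet{givan}. With a generative model, sample complexity bounds were obtained for total variation and $\chi^2$ sets by \citet{shi2023}, for $\ell_p$ balls by \citet{clavier}, and for KL sets by \citet{shichi}. These methods store an empirical kernel. Our upper bound uses a plug-in estimate of the same kind as \citet{clavier}, with a separate short analysis.

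\textbf{Model-Free Robust RL.} Besides the works above, robust Q-learning has been developed for KL sets with a simulator \citep{liu2022,wang2024} and for Cressie--Read sets on one trajectory \citep{liang}. Robust TD learning for total variation and Wasserstein sets was analyzed by \citet{mandal}. All these sets have a dual problem in one variable. For norm balls, robustness reduces to regularization when the constraints of the probability simplex are ignored or inactive \citep{roy,derman}. Our lower bound comes from the nonnegativity constraints.

\textbf{Model-Free versus Model-Based RL.} We follow \citet{strehl} and \citet{jin2018} in calling a learner model-free if it uses less space than the model. Earlier separations concern particular algorithms for linear quadratic control \citep{tu}, or large state spaces that the learner sees only through a class of value functions \citep{sun}. Our learner sees the states themselves and is restricted only in memory.

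\textbf{Estimation with Bounded Memory.} Memory--sample lower bounds are known for parity learning \citep{raz} and, closest to our work, for uniformity testing \citep{dgkr}. The latter uses the distributions of \citet{paninski}, as we do. There one hypothesis is the uniform distribution, under which the data are independent of the hidden signs. We must compare two nearby distributions that both depend strongly on those signs. Our proof borrows three ideas. Trace bounds on the Fisher information of a quantized sample are due to \citet{barnes}. \citet{hadar} bounded the communication needed by two parties to estimate a correlation, and reduced nonzero correlation to zero correlation by mixing in perfectly correlated samples. Cutting a quadratic statistic at the memory state between its two factors is familiar from the Fourier analysis of branching programs \citep{chrt}.

\section{Preliminaries}

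\textbf{Robust Markov Decision Process.} Let $\mcs$ and $\mca$ be finite sets of sizes $S$ and $A$, and let $\Delta_S$ be the probability simplex on $\mcs$. The costs $c(s,a)$ lie in $[0,1]$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The unknown nominal kernel has rows $P_s^a\in\Delta_S$. A known map $\mcu$ assigns to each $P\in\Delta_S$ a nonempty compact set $\mcu(P)\subseteq\Delta_S$, and the uncertainty set at $(s,a)$ is $\mcu(P_s^a)$. Write
\[
\sigma_P(V)=\max_{q\in\mcu(P)}q^\top V .
\]
The optimal robust action-value function $Q^*$ is the fixed point of the $\gamma$-contraction
\[
\mathbf TQ(s,a)=c(s,a)+\gamma\,\sigma_{P_s^a}\Big(\min_{a'}Q(\cdot,a')\Big),
\]
and $V^*=\min_aQ^*(\cdot,a)$. The robust value of a policy $\pi$ solves $V^\pi(s)=\sum_a\pi(a|s)[c(s,a)+\gamma\sigma_{P_s^a}(V^\pi)]$ and satisfies $V^\pi\ge V^*$ \citep{iyengar,nilim}. A table $\hat Q$ is \emph{$\epsilon$-accurate} if $\|\hat Q-Q^*\|_\infty\le\epsilon$. A policy is \emph{$\epsilon$-optimal} if $\|V^\pi-V^*\|_\infty\le\epsilon$.

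\textbf{Single Trajectory.} As in \citet{wangzou}, the data are $T$ consecutive transitions of the nominal kernel under a fixed behavior policy, from an arbitrary initial state.
\begin{assumption}\label{ass:erg}
The chain of state-action pairs is uniformly ergodic. Its smallest stationary probability is $\mu_{\min}>0$, and its mixing time to total variation distance $1/4$ is $\tmix$.
\end{assumption}
We call an instance \emph{regular} if the behavior policy is uniform, $\mu_{\min}\ge1/(3SA)$ and $\tmix\le4$. All our hard instances are regular, so neither exploration nor mixing is the source of the difficulty.

\textbf{Learners with Bounded Memory.} An \emph{$M$-bit learner} keeps a state $m_t\in\{0,1\}^M$ and updates it by
\[
m_{t+1}=F_t(m_t,s_t,a_t,c_t,s_{t+1}).
\]
Its output is a function of $m_T$. The maps $F_t$ and the output map are arbitrary. They may all depend on one random seed, which is not counted as memory. The definition covers finite-precision Q-tables, dual variables, replay buffers, sketches and neural networks.

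Throughout, $c$ and $C$ denote positive universal constants whose values may change, and subscripts indicate dependence on parameters. The symbols $\tO$, $\tilde\Omega$ and $\tilde\Theta$ hide logarithmic factors.

\section{Symmetric Uncertainty Sets and the Splitting Gap}\label{sec:sets}

In this section, we identify the property of an uncertainty set that makes memory necessary. The lower bounds use the following assumption.
\begin{assumption}\label{ass:sym}
The set $\{(P,q):q\in\mcu(P)\}$ is convex, and it is invariant under applying the same permutation of the states to $P$ and $q$.
\end{assumption}
The assumption holds for $R$-contamination, for $f$-divergence balls, and for the $\ell_p$ balls
\begin{equation}\label{eq:ball}
\mcu(P)=\{q\in\Delta_S:\|q-P\|_p\le\rho\}.
\end{equation}
The case $p=\infty$ is the interval model.

Fix an integer $1\le k\le S/4$. Identify $2k$ of the states with $\mcx=\{1,\dots,k\}\times\{\pm1\}$, and let $\mcd=\mcs\setminus\mcx$. For $\theta\in[-1,1]$ and $z\in\{\pm1\}^k$, define a distribution on $\mcx$ by
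\[
P_{\theta,z}(i,y)=\frac{1+\theta z_iy}{2k}.
\]
By symmetry, $\varphi(\theta)=\sigma_{P_{\theta,z}}(\one_\mcd)$ does not depend on $z$. It is the largest mass that nature can move out of $\mcx$. Define the \emph{splitting gap}
\[
\kappa_k=\varphi(0)-\varphi(1/2).
\]
It measures how much the worst case depends on the way probability is split among states of equal value. The gap is zero for contamination and for $f$-divergence balls, including total variation. For the other norm balls it can be a constant. Let $u_\mcx$ and $u_\mcd$ be the uniform distributions on $\mcx$ and $\mcd$, and put $\rho_k=\|u_\mcd-u_\mcx\|_p$. This number lies between $(2k)^{1/p-1}$ and $2(2k)^{1/p-1}$.

\begin{lemma}(Splitting Gap of Norm Balls)\label{lem:gap}
For every $p\in(1,\infty]$ there is $c_p>0$ such that the ball \eqref{eq:ball} has $\kappa_k\ge c_p$ whenever $\frac34\rho_k\le\rho\le\rho_k$.
\end{lemma}

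\begin{remark}
The radius $\rho_k$ is the natural scale for rows that are spread over about $k$ states. It is the radius at which nature becomes able to move all the mass of $u_\mcx$. For the interval model it equals the typical size $1/(2k)$ of an entry.
\end{remark}

\section{Tabular Case: The Memory--Sample Tradeoff}

\subsection{Fisher Information of a Bounded Memory}\label{sec:fisher}

We first study an estimation problem without dynamics. There are $d=nk$ \emph{cells}, partitioned into $n$ \emph{rows} of $k$ cells each. Let $j(e)$ denote the row of cell $e$. A hidden vector $z$ is uniform on $\{\pm1\}^d$, and the parameter is $\theta\in[0,3/4]^n$. Given $z$, the samples $(e_t,y_t)$ are i.i.d.\ with
\begin{equation}\label{eq:stream}
\mathbb P(e_t=e,\ y_t=y)=\frac{1+\theta_{j(e)}z_ey}{2d},\qquad y\in\{\pm1\}.
\end{equation}
An \emph{$M$-bit program} reads $T$ samples through updates $m_t=F_t(m_{t-1},e_t,y_t)\in\{0,1\}^M$, which may depend on a random seed. Put $m_t=m_T$ for $t>T$. The \emph{transcript} consists of the seed, the vector $z$, and the states $m_d,m_{2d},\dots,m_{\lceil T/d\rceil d}$. Let $J_j(\theta)$ be the Fisher information of the transcript about $\theta_j$.

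Without a memory limit, one can learn $z$ and then average $z_{e_t}y_t$ in each row. Each sample then contributes a constant amount of information. With $M$ bits, only $M$ of the $d$ signs can be at hand when a sample arrives. The next theorem shows that no other use of the memory does much better.

\begin{theorem}(Information Bound)\label{thm:fisher}
For every $M\ge1$, every $M$-bit program and every $\theta\in[0,3/4]^n$,
\[
\sum_{j=1}^nJ_j(\theta)\le C\left\lceil\frac Td\right\rceil M\ln(2d).
\]
\end{theorem}

The proof cuts the stream into blocks of $d$ samples and splits the score of a block into two parts. The first part involves only signs that the block does not reveal. The second is quadratic in the randomness of the block, so the memory has to carry one factor until the other arrives. Each part is worth $O(M\ln(2d))$.

\begin{corollary}(Entropy Estimation)\label{cor:entropy}
Let $\epsilon\le1/20$. Suppose that an $M$-bit program estimates the entropy of every distribution on $2k$ symbols within $\epsilon$ nats, with probability at least $2/3$, from $T$ i.i.d.\ samples. Then $(T+k)M\ge ck/(\epsilon^2\ln(2k))$.
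\end{corollary}

\citet{amnw} gave an entropy estimator with $O(1)$ words of memory and $\tO(k/\epsilon^2)$ samples, and conjectured that it is optimal up to polylogarithmic factors in $1/\epsilon$. Corollary~\ref{cor:entropy} proves optimality up to polylogarithmic factors in $k/\epsilon$, once $1/\epsilon$ exceeds a suitable constant multiple of $\ln(2k)$.

\subsection{Lower Bound for Every Learner}

\begin{theorem}(Memory--Sample Lower Bound)\label{thm:lower}
Suppose that Assumption~\ref{ass:sym} holds and that $\kappa=\kappa_k>0$. Let $\gamma\in[1/2,1)$, $0<\epsilon\le\kappa^2/136$ and $M\ge SA$. Suppose that an $M$-bit learner achieves one of the following goals after $T$ steps, with probability at least $2/3$ on every regular instance:
\begin{enumerate}[label=(\alph*)]
\item it outputs an $\epsilon$-accurate table;
\item it outputs an $\epsilon$-optimal policy, where either $A=2$, or $A\ge2$ and $\epsilon\le\kappa/(17k)$.
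\end{enumerate}
Then $T\ge c\kappa^2SA/\epsilon^2$, and
\begin{equation}\label{eq:main}
(T+SAk)\,M\ \ge\ \frac{c\,\kappa^2(SA)^2k}{\epsilon^2\ln(SA)}.
\end{equation}
\end{theorem}

Take $k=\lfloor S/4\rfloor$ and a norm ball as in Lemma~\ref{lem:gap}. Suppose the learner uses $b$ bits per state-action pair. Once $\epsilon^2\le c_p/(b\ln(SA))$, inequality \eqref{eq:main} gives
\[
T\ge\frac{c_p\,S^2A}{b\,\epsilon^2\ln(SA)}.
\]
Part (a) includes the case $A=1$, where there is no behavior policy to choose. The gap is therefore not an artifact of passive data collection.

\subsection{A Matching Algorithm}

Algorithm~\ref{alg} is a robust form of the phased Q-learning of \citet{kearns}. It keeps empirical rows for only $B$ state-action pairs at a time. With $B=SA$ it stores a full model. With $B=A$ its memory is of the order of a Q-table.

\begin{algorithm}[htb]
\caption{Robust Q-Iteration with $B$ Stored Rows}\label{alg}
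\textbf{Input}: $B$, $L$, $N$, $\tau$, $\epsilon$\\
\textbf{Initialization}: $Q_0=0$, and a partition of $\mcs\times\mca$ into $\lceil SA/B\rceil$ groups of at most $B$ pairs
\begin{algorithmic}[1]
\FOR{$\ell=0,\dots,L-1$}
\STATE $V_\ell\leftarrow\min_aQ_\ell(\cdot,a)$
\FOR{each group}
\STATE Read the next $\tau$ transitions. For each pair $(s,a)$ in the group, record its cost and the empirical distribution $\hat P_s^a$ of its first $N$ successors
\STATE $Q_{\ell+1}(s,a)\leftarrow c(s,a)+\gamma\sigma_{\hat P_s^a}(V_\ell)$ for each such pair, or $0$ if it had fewer than $N$ visits
\ENDFOR
\ENDFOR
\end{algorithmic}
\textbf{Output}: $Q_L$. (Stored costs and table entries are rounded down to multiples of $\epsilon/(8H)$.)
\end{algorithm}

\begin{theorem}(Finite-Time Error Bound)\label{thm:upper}
Consider the ball \eqref{eq:ball} with $1<p<\infty$ and any $\rho>0$, under Assumption~\ref{ass:erg}. Let $\epsilon,\delta\in(0,1)$, $1\le B\le SA$ and $\iota=\ln(2pSAH/(\epsilon\delta))$. Choose
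\[
L=\Big\lceil H\ln\frac{2H}{\epsilon}\Big\rceil,\qquad
N=\Big\lceil C\iota\Big(\frac{H^4}{\epsilon^2}+\frac{pSH^2}{\epsilon}\Big)\Big\rceil,\qquad
\tau=\Big\lceil\frac{2N+C\iota\,\tmix}{\mu_{\min}}\Big\rceil .
\]
Then Algorithm~\ref{alg} uses $O((SA+BS)\iota)$ bits and $T=L\lceil SA/B\rceil\tau$ steps. With probability at least $1-\delta$, the table $Q_L$ is $\epsilon$-accurate and its greedy policy is $2H\epsilon$-optimal.
\end{theorem}

For fixed $p$ and $\gamma$, a stored model thus needs $\tO(SA/\epsilon^2+S^2A/\epsilon)$ steps on regular instances. At the radius considered above, every learner of $Q^*$ with $\tO(SA)$ bits is slower by a factor $\tilde\Omega(\min\{S,1/\epsilon\})$. For small $\epsilon$ the two theorems match at all memory sizes.

\begin{corollary}(Tight Tradeoff)\label{cor:tight}
Fix $p\in(1,\infty)$ and $\gamma\in[1/2,1)$. Let $S\ge4$, $k=\lfloor S/4\rfloor$ and $\frac34\rho_k\le\rho\le\rho_k$. Let $\epsilon\le c_p/(S+\ln A)$ and $M\ge C_{p,\gamma}SA\ln(SA/\epsilon)$. Let $T^*(M)$ be the least $T$ at which some $M$-bit learner outputs an $\epsilon$-accurate table with probability at least $2/3$ on every regular instance. Then
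\[
T^*(M)=\tilde\Theta\left(\frac{SA}{\epsilon^2}\max\left\{1,\frac{S^2A}{M}\right\}\right).
\]
For $A\ge2$, the same holds for learning an $\epsilon$-optimal policy.
\end{corollary}

\subsection{Comparison with Divergence and Transport Sets}

The sets that \citet{wangzou} proposed for further study behave differently. We record this for comparison only, since the argument is standard and sharper bounds are known for particular sets. A \emph{transport ball} consists of the distributions reachable from $P$ at transport cost at most $\rho$, for a finite cost $D\ge0$ with $D(x,x)=0$. This includes Wasserstein and total variation balls. Let $P_{\min}$ be the smallest positive entry of the nominal kernel.

\begin{proposition}(Sets with a Scalar Dual)\label{prop:dual}
Under Assumption~\ref{ass:erg}, a learner with $\tO(SA)$ bits outputs an $\epsilon$-accurate table with probability at least $1-\delta$ after $\tO\big(H(\beta H^4/\epsilon^2+\tmix)/\mu_{\min}\big)$ steps. Here $\beta=1$ for transport balls, $\beta=1+\rho$ for $\chi^2$ balls, and $\beta=(1+\rho^{-2})/P_{\min}$ for KL balls.
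\end{proposition}

The reason is that, for these sets, the derivative of $\sigma_P(V)$ in $P$ is determined by $V$ and at most two scalars. For a norm ball, the derivative depends on which entries of $P$ nature empties. That pattern can take order $S$ bits for each state-action pair.

\section{Function Approximation: Robust Policy Evaluation}

For contamination sets, the robust TDC algorithm of \citet{wangzou} stores two weight vectors. In this section, we show that for norm balls every method of this size needs a number of samples that grows with the size of the model, even without approximation error. We take $A=1$, so that $V^*$ is the robust value of the given policy.

\begin{theorem}(Lower Bound with Two Features)\label{thm:fa}
Let $\mcu$, $\kappa$, $\gamma$ and $\epsilon$ be as in Theorem~\ref{thm:lower}, and let $A=1$ and $M\ge\log_2S$. Consider the regular instances on which $V^*$ is a linear combination of the known features $\one_\mcx$ and $\one_\mcd$. Suppose that on each of them an $M$-bit learner outputs $\hat V$ with $\|\hat V-V^*\|_\infty\le\epsilon$ with probability at least $2/3$. Then
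\[
(T+Sk)\,M\ \ge\ \frac{c\,\kappa^2Sk}{\epsilon^2\ln S}.
\]
\end{theorem}

For a norm ball as in Lemma~\ref{lem:gap} with $k=\lfloor S/4\rfloor$, this gives $T\ge c_pS^2/(M\epsilon^2\ln S)$ whenever $\epsilon^2\le c_p/(M\ln S)$.

\section{Conclusion}

Whether robust RL needs a model depends on the shape of the uncertainty set. For $\ell_p$ balls with $1<p<\infty$, memory and samples trade off in inverse proportion over the whole range from a Q-table to a transition kernel. \textbf{Limitations:} Our bounds are not tight in $H$, and they match only for small $\epsilon$ and radius of order $S^{1/p-1}$. For $p=\infty$ we prove the lower bound but no worst-case separation from model-based methods. The results concern online data. With a generative model, a learner can sample one row at a time and reuse its memory.

\newpage
\appendix
{\Large\textbf{Supplementary Materials}}

\section{Proof of Lemma~\ref{lem:gap}: Splitting Gap of Norm Balls}

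Write $\rho=r\rho_k$ with $r\in[3/4,1]$. The distribution $(1-r)u_\mcx+ru_\mcd$ lies in the ball around $P_{0,z}=u_\mcx$, so $\varphi(0)\ge r$.

Now let $q$ lie in the ball around $P=P_{1/2,z}$, and suppose that $m=q(\mcd)\ge2/3$. The $k$ lighter states of $\mcx$ have total mass $1/4$ under $P$. Their net loss $l$ therefore satisfies $l\le1/4\le3m/8$, and the $k$ heavier states lose $m-l\ge5m/8$.

Let $p<\infty$, and put $b_p=((3/4)^p+(5/4)^p)/2>1$. Jensen's inequality on the lighter states, the heavier states and $\mcd$ gives
\begin{align*}
\|q-P\|_p^p&\ge k^{1-p}\big(|l|^p+|m-l|^p\big)+|\mcd|^{1-p}m^p\\
&\overset{(a)}{\ge}m^p\big(b_p(2k)^{1-p}+|\mcd|^{1-p}\big)\overset{(b)}{\ge}m^p\rho_k^p\,\frac{1+b_p}2 .
\end{align*}
Step $(a)$ holds because $|l|^p+|m-l|^p$ decreases for $l\le m/2$. Step $(b)$ uses $\rho_k^p=(2k)^{1-p}+|\mcd|^{1-p}$ and $|\mcd|\ge2k$. Thus $m\le r/a_p$, where $a_p=((1+b_p)/2)^{1/p}>1$.

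For $p=\infty$ we have $\|q-P\|_\infty\ge5m/(8k)=\frac54m\rho_k$, so the same conclusion holds with $a_\infty=5/4$. In both cases $\varphi(1/2)\le\max\{2/3,r/a_p\}$, and hence $\kappa_k\ge\min\{\frac1{12},\frac34(1-1/a_p)\}$. \qed

\section{Proof of Theorem~\ref{thm:fisher}: Information Bound}

\subsection{Two Standard Inequalities}

Call a random vector $X$ \emph{$v$-subgaussian} if $\mE e^{\langle\lambda,X\rangle}\le e^{v\|\lambda\|^2/2}$ for all $\lambda$. In this section $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:one}
If $X$ is $v$-subgaussian and the random variable $m$ takes at most $W$ values, then $\mE\|\mE[X|m]\|^2\le2v\ln W$.
\end{lemma}
\begin{proof}
Consider a value of $m$ with probability $\pi>0$, and let $x$ be the conditional mean of $X$ given this value. Jensen's inequality gives $\pi e^{\langle\lambda,x\rangle}\le e^{v\|\lambda\|^2/2}$. Taking $\lambda=x/v$ yields $\|x\|^2\le2v\ln(1/\pi)$. Average over $m$, and use that the entropy of $m$ is at most $\ln W$.
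\end{proof}

\begin{lemma}\label{lem:quad}
Let $x$ have independent uniform signs as coordinates. Let $B^1,\dots,B^W$ be fixed matrices with $0\preceq B^r\preceq\beta I$. Then $\mE\max_rx^\top B^rx\le4\beta\ln W+2\max_r\tr B^r$.
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector, and let $B$ be one of the matrices. Then
\[
\mE e^{x^\top Bx/(4\beta)}=\mE e^{g^\top B^{1/2}x/\sqrt{2\beta}}\le\mE e^{g^\top Bg/(4\beta)}=\det\Big(I-\frac B{2\beta}\Big)^{-1/2}\le e^{\tr B/(2\beta)} .
\]
The last step uses $-\ln(1-u)\le2u$ on $[0,1/2]$. Sum over $r$ and apply Jensen's inequality.
\end{proof}

\subsection{Information in One Block}

Fix the seed. Consider one block of $d$ samples, indexed by $t=1,\dots,d$. The score of the block for $\theta_j$ is
\[
\zeta_j=\sum_{t=1}^d\one\{j(e_t)=j\}\frac{z_{e_t}y_t}{1+\theta_jz_{e_t}y_t}.
\]

\begin{lemma}\label{lem:block}
Suppose that each of the memory states $m_0,\dots,m_d$ takes at most $W\ge2$ values. The initial state $m_0$ may have any joint law with the uniform vector $z$, provided that it is independent of the block given $z$. Then
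\[
\sum_{j=1}^n\mE\big(\mE[\zeta_j\,|\,z,m_0,m_d]\big)^2\le C\ln W\ln(2d).
\]
\end{lemma}

\begin{proof}
\textbf{1. Splitting the score.} Generate each sample as follows. Draw $e_t$ uniformly. With probability $\theta_{j(e_t)}$, label the sample \emph{clean} and set $y_t=z_{e_t}$. Otherwise label it \emph{noisy} and let $y_t$ be a fresh uniform sign. This produces the law \eqref{eq:stream}. The cells, labels and noisy signs are independent of $(z,m_0)$.

Let $Y_{t,e}$ be the sum of the noisy signs at cell $e$ among the first $t$ samples. Given $(z,e_t,y_t)$ with $j(e_t)=j$, sample $t$ is noisy with probability $(1-\theta_j)/(1+\theta_jz_{e_t}y_t)$. Therefore
\[
(1-\theta_j)\zeta_j=\mE\big[Z_j\,\big|\,z,m_0,(e_t,y_t)_{t\le d}\big],\qquad\text{where }Z_j=\sum_{e:\,j(e)=j}z_eY_{d,e}.
\]
Since $1-\theta_j\ge1/4$, it suffices to prove the lemma with $Z_j$ in place of $\zeta_j$.

Let $\alpha_e=\theta_{j(e)}/d$ be the probability that a sample is clean and falls on $e$. Define
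\[
U_{t,e}=(1-\alpha_e)^{-t}\,\one\{\text{none of the first $t$ samples is a clean sample at $e$}\}.
\]
Then $\mE U_{t,e}=1$. Bernoulli's inequality gives $(1-\alpha_e)^{-d}\le4$. Split $Z_j=Z_j'+Z_j''$, where
\[
Z'_j=\sum_{e:\,j(e)=j}z_eU_{d,e}Y_{d,e},\qquad Z''_j=\sum_{e:\,j(e)=j}z_e(1-U_{d,e})Y_{d,e}.
\]
Let $K$ be the largest number of samples of the block that fall on one cell. Each cell count is binomial with mean $1$, so $\mE\exp(K)\le d\exp(2)$ and $\mE K\le\ln d+2$.

\textbf{2. The unrevealed signs.} Let $\mcc$ consist of all the cells and labels of the block, together with the signs $z_e$ of those cells that received a clean sample. Both $K$ and $U_d=(U_{d,e})_e$ are functions of $\mcc$. Given $\mcc$, the remaining signs $z_e$ are independent and uniform, and the noisy signs are independent of $(z,m_0)$.

For each possible initial state $r$, let $m_d^r$ be the final state of the program started at $r$. It is a function of $\mcc$ and the noisy signs. With $Y_d=(Y_{d,e})_e$, put
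\[
v^r=\mE[Y_d\,|\,\mcc,m_d^r],\qquad\Gamma^r=\mE[v^r(v^r)^\top\,|\,\mcc].
\]
Given $\mcc$, the coordinates of $Y_d$ are independent sums of at most $K$ uniform signs. Hence $Y_d$ is $K$-subgaussian, and
\[
\Gamma^r\preceq\mE[Y_dY_d^\top|\,\mcc]\preceq KI,\qquad\tr\Gamma^r\le2K\ln W,
\]
where the trace bound is Lemma~\ref{lem:one}.

Let $\bar\Gamma^r$ be the block-diagonal part of $\Gamma^r$, with one block for each row of cells, and let $B^r=\operatorname{diag}(U_d)\,\bar\Gamma^r\operatorname{diag}(U_d)$. Then $0\preceq B^r\preceq16KI$ and $\tr B^r\le32K\ln W$. Moreover,
\[
\mE[Z_j'\,|\,\mcc,z,m_0,m_d]=\sum_{e:\,j(e)=j}z_eU_{d,e}v_e^{m_0}.
\]
Square this identity, sum over $j$, and average over the noisy signs. The result is $z^\top B^{m_0}z$, which is at most $\max_rz^\top B^rz$.

The matrices $B^r$ depend only on $\mcc$. They vanish on the cells whose signs belong to $\mcc$, because $U_{d,e}=0$ there. Lemma~\ref{lem:quad} therefore applies conditionally on $\mcc$. Together with Jensen's inequality, it gives
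\begin{equation}\label{eq:part1}
\sum_j\mE\big(\mE[Z'_j\,|\,z,m_0,m_d]\big)^2\le128\,\mE K\,\ln W .
\end{equation}

\textbf{3. The quadratic part.} From now on condition on $(z,m_0)$. The labeled samples $O_1,\dots,O_d$ are then i.i.d. Define the following centered functions of $O_t$:
\[
y_{t,e}=y_t\one\{O_t\text{ is noisy and at }e\},\qquad x_{t,e}=\one\{O_t\text{ is clean and at }e\}-\alpha_e .
\]
We have $Y_{t,e}=Y_{t-1,e}+y_{t,e}$ and $U_{t,e}=U_{t-1,e}(1-x_{t,e}/(1-\alpha_e))$. If $y_{t,e}\ne0$, then $U_{t,e}=U_{t-1,e}/(1-\alpha_e)$. Consequently,
\[
(1-U_{t,e})Y_{t,e}-(1-U_{t-1,e})Y_{t-1,e}=y_{t,e}\psi_{t,e}+x_{t,e}\omega_{t,e},
\]
where
\[
\psi_{t,e}=1-\frac{U_{t-1,e}}{1-\alpha_e},\qquad\omega_{t,e}=\frac{U_{t-1,e}Y_{t-1,e}}{1-\alpha_e}.
\]
The vectors $\psi_t$ and $\omega_t$ depend only on $O_1,\dots,O_{t-1}$. This writes $Z_j''$ as a sum of martingale differences.

Let $g_j=\mE[Z_j''|m_d]$ and $g_{j,t}=\mE[g_j|O_1,\dots,O_t]$. Since later samples are independent of earlier ones, $g_{j,t}$ is a function of $m_t$. Thus $g_{j,t}-g_{j,t-1}$ is a function of $(m_{t-1},O_t)$. Put $\bar\psi_t=\mE[\psi_t|m_{t-1}]$ and $\bar\omega_t=\mE[\omega_t|m_{t-1}]$. With inner sums over the cells of row $j$,
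\begin{align*}
\mE g_j^2=\mE[g_jZ_j'']
&=\sum_{t}\mE\Big[(g_{j,t}-g_{j,t-1})\sum_ez_e(y_{t,e}\psi_{t,e}+x_{t,e}\omega_{t,e})\Big]\\
&\overset{(a)}{=}\sum_{t}\mE\Big[(g_{j,t}-g_{j,t-1})\sum_ez_e(y_{t,e}\bar\psi_{t,e}+x_{t,e}\bar\omega_{t,e})\Big]\\
&\overset{(b)}{\le}\big(\mE g_j^2\big)^{1/2}\Big(\frac1d\sum_t\sum_e\mE\big[\bar\psi_{t,e}^2+\bar\omega_{t,e}^2\big]\Big)^{1/2}.
\end{align*}
Step $(a)$ conditions on $(m_{t-1},O_t)$. Step $(b)$ is the Cauchy--Schwarz inequality with $\sum_t\mE(g_{j,t}-g_{j,t-1})^2\le\mE g_j^2$. For the second factor, the $y_{t,e}$ are orthogonal to each other and to all $x_{t,e'}$, and $\mE y_{t,e}^2\le1/d$. Also $\mE(\sum_e\lambda_ex_{t,e})^2\le\sum_e\alpha_e\lambda_e^2\le\|\lambda\|^2/d$ for every fixed $\lambda$. Solving for $\mE g_j^2$ and summing over $j$, we obtain
\begin{equation}\label{eq:carry}
\sum_j\mE g_j^2\le\frac1d\sum_{t=1}^d\big(\mE\|\bar\psi_t\|^2+\mE\|\bar\omega_t\|^2\big).
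\end{equation}

\textbf{4. What the memory can carry.} Given the cells and labels, $\omega_t$ is $16K$-subgaussian. Jensen's inequality and Lemma~\ref{lem:one} give $\mE\|\bar\omega_t\|^2\le32\,\mE K\ln W$.

Next, $\mE\psi_{t,e}=-\alpha_e/(1-\alpha_e)$, so $\|\mE\psi_t\|^2\le9$. Each $\psi_{t,e}$ is a nondecreasing function of the number of clean samples at $e$ before time $t$, and it takes values in an interval of length $4$. These counts are multinomial, and therefore negatively associated. In particular, if nonnegative functions of distinct counts are all nondecreasing or all nonincreasing, then the mean of their product is at most the product of their means \citep{dubhashi}.

Write $X=\psi_t-\mE\psi_t$, and split $\lambda=\lambda^+-\lambda^-$ into its positive and negative parts. The Cauchy--Schwarz inequality, negative association and Hoeffding's lemma give
\[
\mE\exp\langle\lambda,X\rangle\le\big(\mE\exp\langle2\lambda^+,X\rangle\ \mE\exp\langle-2\lambda^-,X\rangle\big)^{1/2}\le\exp(4\|\lambda\|^2).
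\]
So $X$ is $8$-subgaussian, and Lemma~\ref{lem:one} yields $\mE\|\bar\psi_t\|^2\le9+16\ln W$.

Insert both bounds in \eqref{eq:carry} and average over $(z,m_0)$:
\[
\sum_j\mE\big(\mE[Z''_j\,|\,z,m_0,m_d]\big)^2\le9+16\ln W+32\,\mE K\ln W .
\]
Combining this with \eqref{eq:part1} and $\mE K\le\ln d+2$ proves the lemma.
\end{proof}

\subsection{Summing over Blocks}

Given the seed and $z$, the states $m_0,m_d,m_{2d},\dots$ form a Markov chain. The score of the transcript is therefore a sum of conditional scores, one for each block. The conditional score of a block is the expectation of its $\zeta_j$ given the seed, $z$, and the memory states at its two ends. These terms are martingale differences, so their second moments add. Applying Lemma~\ref{lem:block} with $W=2^M$ to each of the $\lceil T/d\rceil$ blocks, for each value of the seed, proves Theorem~\ref{thm:fisher}. \qed

\medskip
We use the theorem through the following standard consequence of the definition of $J_j$.

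\begin{lemma}\label{lem:test}
Let $0<w\le1/4$, and fix all coordinates of $\theta$ except $\theta_j$. Suppose that some event determined by the transcript has probabilities at $\theta_j=1/2$ and at $\theta_j=1/2+w$ that differ by at least $1/3$. Then
\[
\frac1w\int_{1/2}^{1/2+w}J_j(\theta)\,\mathrm d\theta_j\ge\frac4{9w^2}.
\]
\end{lemma}
\begin{proof}
The derivative of the probability in $\theta_j$ is the covariance of the indicator of the event with the score. Its absolute value is at most $\sqrt{J_j}/2$. Integrate and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Take $n=1$. The entropy of $P_{\theta,z}$ does not depend on $z$, and its derivative in $\theta$ is $-\operatorname{artanh}\theta\le-1/2$ for $\theta\ge1/2$. With $w=5\epsilon$, the entropies at $1/2$ and $1/2+w$ differ by more than $2\epsilon$. Apply Lemma~\ref{lem:test} to the event that the estimate exceeds their midpoint, and then apply Theorem~\ref{thm:fisher}.
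\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: Memory--Sample Lower Bound}\label{app:lower}

\subsection{The Hard Instances}

Put $w=17\epsilon/\kappa$, so that $w\le\kappa/8\le1/8$. The rows are the pairs $j=(s,a)\in\mcd\times\mca$. Their number $n$ lies between $SA/2$ and $SA$, and $d=nk$. For $\theta\in[1/2,1/2+w]^n$ and $z=(z_j)_j\in(\{\pm1\}^k)^n$, define an instance as follows.
\begin{itemize}[leftmargin=*]
\item A pair $j\in\mcd\times\mca$ has cost $1$ and next-state distribution $P_{\theta_j,z_j}$.
\item A pair in $\mcx\times\mca$ has cost $0$ and next-state distribution $\nu=(u_\mcx+u_\mcd)/2$.
\end{itemize}
The behavior policy is uniform, and the trajectory starts at a fixed state of $\mcx$.

These instances are regular. The stationary mass of $\mcx$ is $2/3$, so every state $s$ has stationary mass at least $\frac23\nu(s)\ge1/(3S)$. From any pair, the next state is in $\mcx$ with probability at least $1/2$, and the state after that then has law $\nu$. This Doeblin condition gives $\tmix\le4$.

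\begin{lemma}\label{lem:sens}
If $\theta_{j'}\ge\theta_j$, then $Q^*(j)-Q^*(j')\ge\frac\kappa4(\theta_{j'}-\theta_j)$.
\end{lemma}
\begin{proof}
Let $V$ be constant on $\mcx$. By Assumption~\ref{ass:sym}, the function $\varphi_V(t)=\sigma_{P_{t,z_j}}(V)$ does not depend on $z_j$ and is concave on $[-1,1]$. It is even because $P_{-t,z_j}=P_{t,-z_j}$, so it is nonincreasing on $[0,1]$. Its values lie between $\min V$ and $\max V$. Comparison with the chord over $[3/4,1]$ shows that its Lipschitz constant on $[0,3/4]$ is at most $4(\max V-\min V)$.

All states of $\mcx$ have the same costs and transitions, so $V^*$ equals a constant $v_0$ on $\mcx$. Let $b=\max V^*-\min V^*$. Since $\max V^*\ge1$ and $v_0\le\gamma\max V^*$, we have $b>0$, and the maximum is attained on $\mcd$. By the Lipschitz bound, $V^*$ varies on $\mcd$ by at most $4wb\le b/2$. Hence $\min V^*=v_0$. For $s\in\mcd$, the Bellman equation gives
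\[
b\ge V^*(s)-v_0\ge1+\gamma v_0-\gamma\max V^*=1-\gamma b,
\]
so $b\ge1/2$.

The function $\bar V=(V^*-v_0)/b$ satisfies $\one_\mcd-4w\le\bar V\le\one_\mcd$. Therefore $\varphi_{\bar V}(0)-\varphi_{\bar V}(1/2)\ge\kappa-4w\ge\kappa/2$. By concavity, $\varphi_{\bar V}$ decreases at rate at least $\kappa$ on $[1/2,1]$. The claim follows from $Q^*(j)=1+\gamma v_0+\gamma b\,\varphi_{\bar V}(\theta_j)$ and $\gamma b\ge1/4$.
\end{proof}

In particular, a difference of $w/2$ between two parameters gives a difference of at least $17\epsilon/8$ in $Q^*$. Every policy satisfies $V^\pi(s)\ge\sum_a\pi(a|s)Q^*(s,a)$. It follows that
\begin{equation}\label{eq:policy}
\pi\text{ is $\epsilon$-optimal and }\theta_{(s,a)}\ge\max_{a'\ne a}\theta_{(s,a')}+\tfrac w2
\quad\Longrightarrow\quad\pi(a|s)\ge\tfrac9{17}>\tfrac12 .
\end{equation}

\subsection{Reduction to the Stream}

Draw $z$ uniformly. Enlarge the learner's seed by the following randomness for each visit to $\mcx$: the action, the coin that chooses between $\mcx$ and $\mcd$, and the next state if it lies in $\mcx$. This seed does not depend on $(\theta,z)$, and it determines the times of the visits to $\mcd$.

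At each such visit, the state $s$, the action $a$ and the successor $(i,y)$ form a fresh sample from \eqref{eq:stream}, with cell $e=(s,a,i)$. A program that stores the learner's memory and the current state can replay the trajectory from the seed and at most $T$ samples. It needs at most $M+\lceil\log_2S\rceil\le2M$ bits. The learner's output is a function of the transcript of this program. Since $2d\le(SA)^2$, Theorem~\ref{thm:fisher} gives
\begin{equation}\label{eq:trace}
\sum_jJ_j(\theta)\le C\lceil T/d\rceil M\ln(SA).
\end{equation}
In each case of Theorem~\ref{thm:lower} we will show that
\begin{equation}\label{eq:goal}
n\le Cw^2\lceil T/d\rceil M\ln(SA).
\end{equation}
This implies \eqref{eq:main}, because $\lceil T/d\rceil\le(T+d)/d$, $d=nk$ and $SA/2\le n\le SA$.

\subsection{Accurate Tables, and Policies with Two Actions}

In case (a), fix one row $j_0$ at $\theta_{j_0}=(1+w)/2$, and call the other rows \emph{free}. For a free row $j$, consider the event $\hat Q(j)>\hat Q(j_0)$.

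In case (b) with $A=2$, fix all rows $(s,1)$ at $(1+w)/2$, and call the rows $(s,2)$ free. For the free row $j=(s,2)$, consider the event $\pi(1|s)>1/2$.

By Lemma~\ref{lem:sens} and \eqref{eq:policy}, the event has probability at least $2/3$ when $\theta_j=1/2$ and at most $1/3$ when $\theta_j=1/2+w$. This holds for all values of the other free coordinates in $[1/2,1/2+w]$. Draw the free coordinates independently and uniformly from this interval. Lemma~\ref{lem:test} gives $\mE J_j(\theta)\ge4/(9w^2)$ for each free row, and there are at least $n/2$ such rows. Together with \eqref{eq:trace}, this proves \eqref{eq:goal}.

\subsection{Policies with Many Actions}

Now let $A\ge2$ and $\epsilon\le\kappa/(17k)$, so that $w\le1/k$. In the \emph{null} instance, $\theta_{(s,1)}=(1+w)/2$, and $\theta_{(s,a)}=1/2$ for $a\ne1$. For $j=(s,a)$ with $a\ne1$, \emph{alternative $j$} raises $\theta_j$ to $1/2+w$. Let $\mathbb P_0$ and $\mathbb P_j$ be the corresponding laws of the transcript.

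By \eqref{eq:policy}, the event $\pi(1|s)>1/2$ has probability at least $2/3$ under $\mathbb P_0$ and at most $1/3$ under $\mathbb P_j$. Pinsker's inequality gives $\KL(\mathbb P_0\|\mathbb P_j)\ge2/9$ for each of the at least $n/2$ alternatives.

We bound these divergences block by block, with all expectations taken under the null. Given $z$, the likelihood ratio of the samples in a block is
\[
\Lambda=\prod_{t=1}^d(1+w\xi_t),\qquad\xi_t=\one\{j(e_t)=j\}\frac{z_{e_t}y_t}{1+z_{e_t}y_t/2}.
\]
The $\xi_t$ are i.i.d.\ and centered, with $|\xi_t|\le2$, $d\,\mE\xi_t^2=4k/3$ and $\sum_t\xi_t=\zeta_j$. With $u=4kw^2/3\le1/6$, orthogonality gives
\[
\mE(\Lambda-1-w\zeta_j)^2=(1+u/d)^d-1-u\le u^2 .
\]

Let $\bar\Lambda$ and $\bar\zeta_j$ be the conditional expectations of $\Lambda$ and $\zeta_j$ given the seed, $z$, and the memory states at the two ends of the block. In the chain rule for $\KL(\mathbb P_0\|\mathbb P_j)$, this block contributes $\mE[-\ln\bar\Lambda]=\mE[\bar\Lambda-1-\ln\bar\Lambda]$. For all $x>0$,
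\[
x-1-\ln x\le(x-1)^2+(-\ln2x)_+ ,
\]
and the last term is convex. By Jensen's inequality, the contribution is at most
\[
2w^2\,\mE\bar\zeta_j^{\,2}+2u^2+\mE(-\ln2\Lambda)_+ .
\]

Since $|w\xi_t|\le1/4$, we have $-\ln\Lambda\le-w\zeta_j+w^2\sum_t\xi_t^2$. As $\ln2>2/3$,
\[
(-\ln2\Lambda)_+\le\Big(w|\zeta_j|-\tfrac13\Big)_++\Big(w^2\sum_t\xi_t^2-\tfrac13\Big)_+\le27w^4\zeta_j^4+3w^4\Big(\sum_t\xi_t^2\Big)^2 .
\]
Both $\mE\zeta_j^4$ and $\mE(\sum_t\xi_t^2)^2$ are at most $3(d\,\mE\xi_t^2)^2+d\,\mE\xi_t^4\le Ck^2$. Because $kw\le1$, the block contributes at most $w^2(2\mE\bar\zeta_j^{\,2}+C)$.

Sum over the alternatives using Lemma~\ref{lem:block} at the null parameter, and then sum over the blocks:
\[
\frac n9\le Cw^2\lceil T/d\rceil\big(M\ln(SA)+n\big).
\]
Since $n\le M$, this proves \eqref{eq:goal}.

Finally, the transcript carries no more information than the seed, $z$ and the $T$ samples. Hence $J_j(\theta)\le T/(n(1-\theta_j^2))\le3T/n$. In each case above we exhibited an event to which Lemma~\ref{lem:test} applies. Thus $T\ge4n/(27w^2)\ge c\kappa^2SA/\epsilon^2$. \qed

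\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}: Matching Upper Bound}\label{app:upper}

\subsection{Error of One Empirical Row}

\begin{lemma}\label{lem:plug}
Consider the ball \eqref{eq:ball} with $1<p<\infty$ and $\rho>0$. Fix $V\in[0,1]^S$, and let $\hat P$ be the empirical distribution of $N$ independent samples from $P$. With probability at least $1-\delta$,
\[
|\sigma_{\hat P}(V)-\sigma_P(V)|\le C\sqrt{\frac{\ln(2N/\delta)}N}+(p-1)\frac{S\ln(N+1)+\ln(2/\delta)}N .
\]
\end{lemma}
\begin{proof}
\textbf{1. Duality.} For $\lambda>0$, $\eta\in[0,1]$ and $u\ge0$, define
\[
h_x(u)=\max_{q\ge0}\Big\{(V(x)-\eta)q-\frac\lambda p|q-u|^p\Big\},\qquad
G_P(\lambda,\eta)=\eta+\frac{\lambda\rho^p}p+\sum_{x\in\mcs}h_x(P(x)).
\]
We claim that $\sigma_P(V)=\inf_{\lambda>0,\,\eta\in[0,1]}G_P(\lambda,\eta)$. The ball constraint is strictly feasible at $q=P$, so it can be dualized with a multiplier $\lambda$. By continuity we may restrict to $\lambda>0$. For fixed $\lambda$, the maximizers that define $h_x(P(x))$ are continuous in $\eta$. Their sum is at least $1$ at $\eta=0$ and at most $1$ at $\eta=1$. At a value of $\eta$ where the sum is $1$, weak duality for the constraint $\sum_xq(x)=1$ is an equality. This proves the claim, for $P$ and likewise for $\hat P$.

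\textbf{2. Linearization.} Direct calculation gives $h_x'(u)=\max\{V(x)-\eta,-\lambda u^{p-1}\}\in[-1,1]$. Where the second term is the larger, $\lambda u^{p-1}\le1$. Hence $0\le-h_x''(u)\le(p-1)/u$ for almost all $u>0$. Integrating twice and summing over the support of $P$, we obtain
\[
\big|G_{\hat P}(\lambda,\eta)-G_P(\lambda,\eta)-(\hat P-P)^\top f_{\lambda,\eta}\big|\le(p-1)\KL(\hat P\|P),
\]
where $f_{\lambda,\eta}(x)=h_x'(P(x))$. The method of types gives $\mathbb P(\KL(\hat P\|P)>t)\le(N+1)^Se^{-Nt}$ \citep[Theorem~11.2.1]{cover}. This yields the second term of the lemma with probability at least $1-\delta/2$.

\textbf{3. The linear term.} On the support of $P$, the function $f_{\lambda,\eta}$ is $1$-Lipschitz in $\eta$. It is also continuous and nonincreasing in $\lambda\in[0,\infty]$. For each $\eta\in\{0,1/N,\dots,1\}$, choose at most $2N+1$ values of $\lambda$, including $0$ and $\infty$, such that consecutive values of $P^\top f_{\lambda,\eta}$ differ by at most $1/N$. By monotonicity, $\sup_{\lambda,\eta}|(\hat P-P)^\top f_{\lambda,\eta}|$ exceeds the maximum over this grid by at most $3/N$. Hoeffding's inequality and a union bound yield the first term of the lemma with probability at least $1-\delta/2$. Taking infima over $(\lambda,\eta)$ completes the proof.
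\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}

We use the following visit bound of \citet{li2020}. Under Assumption~\ref{ass:erg}, let $\tau\ge443\,\tmix\ln(4SA/\delta')/\mu_{\min}$. Then, from any start and with probability at least $1-\delta'$, every pair is visited at least $\tau\mu_{\min}/2$ times in $\tau$ steps. Take $\delta'=\delta/(2LSA)$. With probability at least $1-\delta/2$, every window contains $N$ visits to each pair.

The vector $V_\ell\in[0,H]^S$ is fixed before the windows of iteration $\ell$ begin. By the strong Markov property, the successors at the next $N$ visits to $(s,a)$ are i.i.d.\ from $P_s^a$ and independent of the past. Apply Lemma~\ref{lem:plug} to $V_\ell/H$ with confidence parameter $\delta'$. By the choice of $N$, with probability at least $1-\delta/2$, all $LSA$ estimates satisfy
\begin{equation}\label{eq:onestep}
|\sigma_{\hat P_s^a}(V_\ell)-\sigma_{P_s^a}(V_\ell)|\le\epsilon/(4H).
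\end{equation}
Rounding adds at most $\epsilon/(4H)$. Thus $\|Q_{\ell+1}-\mathbf TQ_\ell\|_\infty\le\epsilon/(2H)$ for all $\ell$, and contraction gives
\[
\|Q_L-Q^*\|_\infty\le\gamma^LH+\epsilon/2\le\epsilon .
\]
The greedy policy $\pi$ satisfies $Q^*(s,\pi(s))\le V^*(s)+2\epsilon$. Hence $\|V^\pi-V^*\|_\infty\le2\epsilon+\gamma\|V^\pi-V^*\|_\infty$, and $\pi$ is $2H\epsilon$-optimal.

The algorithm stores two rounded tables, $B$ rounded costs, and $BS$ counters bounded by $N$. This takes $O((SA+BS)\iota)$ bits. \qed

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bound, run Algorithm~\ref{alg} with accuracy $\epsilon/(2H)$, with $\delta=1/3$, and with the largest $B\le SA$ that fits in $M$ bits. Then $\lceil SA/B\rceil=\tO(\max\{1,S^2A/M\})$. On regular instances, $\tau=\tO(SA/\epsilon^2)$ because $\epsilon\le1/S$.

For the lower bound, Lemma~\ref{lem:gap} shows that Theorem~\ref{thm:lower} applies when $c_p$ is small enough. If $M>S^2A$, use $T\ge c\kappa^2SA/\epsilon^2$. If $M\le S^2A$, the right side of \eqref{eq:main} divided by $M$ is at least $c\kappa^2Ak/(\epsilon^2\ln(SA))$. Since $\epsilon^2\le c_p^2/(S\ln(SA))$, this exceeds $2SAk$ for small $c_p$. The term $SAk$ in \eqref{eq:main} can therefore be dropped at the cost of a factor $2$.
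\end{proof}

\section{Proof of Proposition~\ref{prop:dual}: Sets with a Scalar Dual}

Let $V\in[0,1]^S$ and $X\sim P$. For transport balls \citep{gao}, $\chi^2$ balls \citep{duchi} and KL balls \citep{iyengar}, we have $\sigma_P(V)=\inf_{\lambda\in I}F(\lambda)$ with the following convex functions $F$.
\begin{center}
\begin{tabular}{llll}
\toprule
Set & $F(\lambda)$ & $I$ & $G$\\
\midrule
transport cost at most $\rho$ & $\lambda\rho+\mE\max_y\{V(y)-\lambda D(X,y)\}$ & $[0,1/\rho]$ & $\rho$\\
$\sum_x(q(x)-P(x))^2/P(x)\le\rho$ & $\lambda+\big((1+\rho)\,\mE(V(X)-\lambda)_+^2\big)^{1/2}$ & $[-\rho^{-1/2},1]$ & $1$\\
$\KL(q\|P)\le\rho$ & $\lambda\rho+\lambda\ln\mE e^{V(X)/\lambda}$ & $(0,1/\rho]$ & $\rho$\\
\bottomrule
\end{tabular}
\end{center}
The restriction to $I$ is valid because $F>1$ to the right of $I$, and in the second case $F$ is nonincreasing to the left of $I$. In each case $F(\lambda)-G\lambda$ is nonincreasing.

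At a fixed $\lambda$, replace the expectation by an average of $N$ samples. This estimates $F(\lambda)$ within $\eta\le1$ with high probability once $N=\tO(\beta/\eta^2)$, for the following reasons.
\begin{itemize}[leftmargin=*]
\item For transport balls, the integrand lies in $[0,1]$, and Hoeffding's inequality applies.
\item For $\chi^2$ balls with $\lambda\ge-1$, the integrand lies in $[0,4]$. Bernstein's inequality bounds the error in the square root of its mean by $\tO(N^{-1/2})$. For $\lambda<-1$, the integrand has range at most $3|\lambda|$ and mean at least $\lambda^2$, and Hoeffding's inequality gives the same bound.
\item For KL balls, the integrand divided by its maximum on the support of $P$ lies in $[0,1]$ and has mean at least $P_{\min}$. The multiplicative Chernoff bound and $\lambda\le1/\rho$ give the claim.
\end{itemize}
The average needs one counter and one floating-point sum, with $\tO(1)$ bits in total.

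Now run a ternary search. Estimate $F$ at the two trisection points of the current interval, and delete the outer third next to the larger estimate. By convexity, a deletion raises the infimum over the interval by at most $2\eta$. After $R$ deletions, estimate $F$ at the right endpoint. The result is within $(2R+1)\eta+G|I|(2/3)^R$ of $\sigma_P(V)$.

Apply this to $V_\ell/H$, with $R$ logarithmic and $\eta=\epsilon/(8(2R+1)H^2)$, to reach the accuracy required in \eqref{eq:onestep}. All pairs run their searches in parallel, each with $\tO(1)$ bits, and each evaluation uses one window of the trajectory. The rest of the argument in Appendix~\ref{app:upper} is unchanged. \qed

\section{Proof of Theorem~\ref{thm:fa}: Lower Bound with Two Features}

Use the instances of Appendix~\ref{app:lower} with $A=1$ and $w=17\epsilon/\kappa$, and give all states of $\mcd$ the same parameter $\theta\in[1/2,1/2+w]$. Their sign vectors remain independent. By the proof of Lemma~\ref{lem:sens}, $V^*=v_0+b(\theta)\one_\mcd$ with $b(\theta)\ge1/2$. So $V^*$ is linear in the two features. Subtracting the Bellman equations on $\mcd$ and on $\mcx$ gives
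\[
\frac1{b(\theta)}=1+\gamma\sigma_\nu(\one_\mcd)-\gamma\varphi(\theta).
\]
By concavity, $\varphi(1/2)-\varphi(1/2+w)\ge2\kappa w$. Therefore
\[
b(\tfrac12)-b(\tfrac12+w)=\gamma\,b(\tfrac12)\,b(\tfrac12+w)\big(\varphi(\tfrac12)-\varphi(\tfrac12+w)\big)\ge\frac{\kappa w}4>4\epsilon .
\]
For fixed $s\in\mcd$ and $x\in\mcx$, a successful learner's $\hat V(s)-\hat V(x)$ is within $2\epsilon$ of $b(\theta)$. The event that it exceeds the midpoint of the two values of $b$ thus satisfies the hypothesis of Lemma~\ref{lem:test}.

Apply the reduction of Appendix~\ref{app:lower}, and treat all $d=|\mcd|k$ cells as a single row. Theorem~\ref{thm:fisher} gives $4/(9w^2)\le C\lceil T/d\rceil M\ln(2d)$. Since $Sk/2\le d\le Sk$, the theorem follows. \qed

\end{document}
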